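# Counting shifts in nonlinearized two-parameter eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ringh and Jarlebring reduce a two-parameter eigenvalue problem with equations of sizes $n$ and $m$ to nonlinear eigenvalue problems of size $n$. Branch points limit what can be computed from one shift, and they ask for transformations that remove them. We bound what such transformations can achieve. We allow all analytic reparameterizations, including matrix-valued ones of order $k\le m$, which give problems of size $kn$ on the unit disk. An eigenvalue is *captured* if it appears in the disk of radius $1/2$. For a complex Gaussian problem with $n\ge m\ge3$, the following holds with probability at least $1-2/m$. Capturing half of the $nm$ eigenvalues takes at least $c\,m^2/(k(k+\log m))$ transformations of order at most $k$. This is sharp up to logarithmic factors: all eigenvalues are captured by $Cm^2\log m$ scalar transformations, and by $C(m\log m/k)^2$ transformations of order at most $k$ when $k\ge C\log^2m$. The bounds are derived from deterministic results for smooth eigencurves, with explicit dependence on a condition number.

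## 1. Introduction

We study the two-parameter eigenvalue problem
$$
(A_1+\lambda A_2+\mu A_3)x=0,\qquad (B_1+\lambda B_2+\mu B_3)y=0,\tag{1.1}
$$
where $A_i\in\mathbb C^{n\times n}$, $B_i\in\mathbb C^{m\times m}$, $m\ge 3$, and $x,y\ne0$. We use homogeneous parameters $z\in\mathbb C^3$, with $(\lambda,\mu)=(z_2/z_1,z_3/z_1)$, and write $A(z)=\sum z_iA_i$ and $B(z)=\sum z_iB_i$. The eigenvalues are the common zeros in $\mathbb P^2$ of $\det A$ and $f:=\det B$. Generically there are $nm$ of them. They lie on the *eigencurve* $\mathcal C=\{f=0\}$.

Ringh and Jarlebring [13] solve the second equation for $\mu=g(\lambda)$ and obtain the nonlinear eigenvalue problem (NEP)
$$(A_1+\lambda A_2+g(\lambda)A_3)x=0.$$
The function $g$ has branch points. A solver that expands $g$ at a shift $\sigma$, such as the infinite Arnoldi method [10], must therefore be restarted from several shifts. The concluding section of [13] asks for transformations that remove the singularities. The classical operator determinants [2] have no singularities, but their size is $nm$. Our subject is what can be achieved between these two extremes.

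The following definition covers both. Let $\mathbb D$ be the open unit disk.

**Definition 1.1.** A *block nonlinearization of order $k$* is a triple of analytic functions $Z_1,Z_2,Z_3:\mathbb D\to\mathbb C^{k\times k}$ with the following properties for each $t\in\mathbb D$. The matrices $Z_i(t)$ commute, and their joint eigenvalues $z^{(1)},\dots,z^{(k)}\in\mathbb C^3$ are nonzero and satisfy $f(z^{(j)})=0$. These points of $\mathcal C$ are the *nodes* at $t$. A point is *captured at radius $\rho$* if it is a node at some $t$ with $|t|\le\rho$. When no radius is mentioned, $\rho=1/2$.

The associated NEP has size $kn$ and is given by
$$
M(t)=\sum_{i=1}^3Z_i(t)\otimes A_i .
$$
Simultaneous triangularization shows that $\det M(t)=\prod_j\det A(z^{(j)})$, and that a linear solve with $M(0)$ amounts to $k$ solves of size $n$. Every captured eigenvalue of (1.1) thus corresponds to an eigenvalue of $M$ at which the Taylor series of $M$ converges with factor at most $\rho$.

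The nonlinearization in [13] has order one:
$$
Z(t)=\big(1,\ \sigma+st,\ g(\sigma+st)\big).\tag{1.2}
$$
Order one also includes substitutions such as $\lambda=\lambda_0+t^2$, conformal maps, and projective changes of the parameters. If $B_3$ is nonsingular, the triple $(I,\lambda I,-B_3^{-1}(B_1+\lambda B_2))$ with $\lambda=st$ has order $m$. In this case $(B_3\otimes I)M$ is the operator determinant pencil.

Our main result is Theorem 5.4. For complex Gaussian problems with $n\ge m$, with high probability, the number of block nonlinearizations of order at most $k\le m$ needed to capture the eigenvalues is
$$
(m/k)^2\quad\text{up to powers of }\log m .
$$
The lower bound holds even if only half of the eigenvalues are wanted, and even if the transformations are chosen with knowledge of all six matrices. For these problems, no scalar transformation reduces the number of shifts by more than a factor $O(\log^2m)$ compared with (1.2), provided that (1.2) may be applied after permuting the indices $1,2,3$. Blocks give an almost quadratic gain.

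The lower bound comes from an estimate of the area of $\mathcal C$ that one transformation can capture (Section 3). The upper bounds come from two constructions (Section 4). Both sections are deterministic and apply to every smooth eigencurve.

The closest earlier work is in complex geometry.

- **Order one.** Friedland and Yomdin [7] cover algebraic hypersurfaces by analytic charts that extend to larger balls. The number of charts is logarithmic in the inverse distance to a singular hypersurface, and they give matching lower bounds for special degenerating curves. Mohsen [12] constructs particular hypersurfaces of large degree $m$ in which every holomorphic disk has derivative $O(m^{-1/2})$ at its center.
- **Higher order.** The nodes define a holomorphic map into the $k$th symmetric power of $\mathcal C$. For smooth $\mathcal C$ with $m\ge7$ and $k\le m-2$, results of Debarre and Klassen [5] and the Bloch–Ochiai theorem show that such a map is constant if it is defined on all of $\mathbb C$. See also Garcia-Fritz and Pasten [8]. Hence the singularities cannot all be removed. These statements are qualitative, and we know of no earlier count for $k>1$ in terms of $m$ and $k$.
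- **Random curves.** Ancona and Gayet [1] show that Gaussian polynomials are polynomially far from singular ones with high probability. Determinants have a different distribution, and we prove the estimate that we need for them.

The following notation is used throughout. The condition number of the eigencurve and its logarithmic size are
$$
\kappa=\frac{\max_{\|z\|=1}\|\nabla f(z)\|}{\min_{\|z\|=1}\|\nabla f(z)\|},\qquad L=\log(m\kappa)>1 .
$$
In the deterministic statements we assume $\kappa<\infty$, which means that $\mathcal C$ is a smooth curve of degree $m$. The letters $c,C$ denote positive absolute constants, and $X\lesssim Y$ means $X\le CY$. We write $D(t,s)$ for an open disk and $jD$ for the concentric disk with $j$ times the radius of $D$.

Points of $\mathbb P^2$ are represented by unit vectors, and $\ell(z,w)=\|z\times w\|$ is the chordal distance. We normalize $dd^c=\frac i\pi\partial\bar\partial$, so that $dd^c\log|t|$ is the unit mass at $0$. Area is measured by the Fubini–Study form $\omega=dd^c\log\|z\|$. A line has area $1$, and $\mathcal C$ has area $m$.

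## 2. Block nonlinearization

### 2.1. Equivalence with branched covers

Definition 1.1, as well as $\kappa$, $\ell$ and $\omega$, is invariant under unitary changes of $z$. Direct sums of block nonlinearizations are block nonlinearizations. The next lemma lets us pass between matrices and Riemann surfaces, which we allow to be disconnected.

**Lemma 2.1 (Equivalence).**

(a) *For every block nonlinearization of order $k$ there are a Riemann surface $S$, a proper holomorphic map $\pi:S\to\mathbb D$ with at most $k$ sheets, and a holomorphic map $\varphi:S\to\mathcal C$, such that the set of nodes at $t$ is $\varphi(\pi^{-1}(t))$.*

(b) *Let $U\subset\mathcal C\cap\{z_1\ne0\}$ be open, and let $\tau:U\to\mathbb D$ be proper and holomorphic with $k$ sheets. Then there is a block nonlinearization of order $k$ whose set of nodes at $t$ is $\tau^{-1}(t)$.*

*Proof.* (a) The polynomial
$$\chi_t(\xi)=\det\sum_i\xi_iZ_i(t)=\prod_j\xi^Tz^{(j)}$$
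is nonzero and depends analytically on $t$. A point $z$ is a node exactly when $\chi_t(z\times w)=0$ for all $w$. The pairs $(t,z)$ with $z$ a node at $t$ therefore form an analytic subset of $\mathbb D\times\mathcal C$. This set is proper and at most $k$-to-one over $\mathbb D$. It has no isolated points, since the linear factors of $\chi_t$ vary continuously. Take $S$ to be its normalization.

(b) The direct image $\tau_*\mathcal O_U$ is a holomorphic vector bundle of rank $k$ on $\mathbb D$, and such bundles are trivial [6, §30]. In a global frame, let $Z_1,Z_2,Z_3$ be the matrices of multiplication by $1,\lambda,\mu$. Their joint eigenvalues at $t$ are $(1,\lambda(p),\mu(p))$ for $p\in\tau^{-1}(t)$. ∎

With $S$ as in (a), we define the *captured area* of a Borel set $E\subset\mathbb D$, counted with multiplicity, by
$$
a(E)=\int_{\pi^{-1}(E)}\varphi^*\omega .
$$

### 2.2. Local branches

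In the deterministic arguments we scale $B$ so that $\max_{\|z\|=1}\|\nabla f\|=m$. By Euler's identity,
$$
|f(z)|\le1,\qquad m/\kappa\le\|\nabla f(z)\|\le m\qquad(\|z\|=1).\tag{2.1}
$$
Cauchy's estimate on disks of radius $1/m$ then gives $\|\nabla^2f(z)\|\le8m^2$ for $\|z\|\le1+1/m$. This yields a crude lower bound for the convergence radius.

**Lemma 2.2 (Local branches).** *Let $\delta=1/(160m\kappa)$ and $p\in\mathcal C$. After a permutation of the indices, we have $|p_1|\ge|p_2|$ and $|p_1|^2\ge1/6$, and there is an analytic function $y$ on $|x|<\delta$ such that*
$$
y(0)=0,\qquad|y'|\le4,\qquad f\big(p+(0,x,y(x))\big)=0 .
$$
*In particular, $p$ lies on a branch $\mu=g(\lambda)$ whose convergence radius at $\lambda=p_2/p_1$ is at least $\delta$.*

*Proof.* Permute the indices so that $\partial_3f(p)$ is the largest partial derivative in modulus and $|p_1|\ge|p_2|$. From $p^T\nabla f(p)=0$ we get $|p_3|^2\le2(|p_1|^2+|p_2|^2)$. Hence $|p_1|^2\ge1/6$.

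On the ball $\|z-p\|\le5\delta$, the gradient changes by at most $40m^2\delta\le\|\nabla f(p)\|/4$. Thus $|\partial_2f/\partial_3f|\le4$ there. The equation $y'=-\partial_2f/\partial_3f$ with $y(0)=0$ therefore has an analytic solution on $|x|<\delta$, and $f$ is constant along it. ∎

## 3. Conditioning and captured area

We now show that a block nonlinearization of order $k$ captures an area of at most about $k^2/m$. The reason is that the curvature of $\mathcal C$ forces functions on $\mathcal C$ to satisfy a Sobolev-type inequality with the exponents of real dimension four. We obtain it by an integration by parts on $\mathcal C\times\mathcal C$, in the manner of the Chern–Levine–Nirenberg estimates [4].

### 3.1. Secants

Let $\omega_1,\omega_2$ be the pullbacks of $\omega$ to $\mathcal C\times\mathcal C$, and let $\Gamma$ be the diagonal. The secant map $(z,w)\mapsto[z\times w]\in\mathbb P^2$ extends holomorphically to $\Gamma$, where it equals $[\nabla f(z)]$. Let $\gamma$ be the pullback of the Fubini–Study form under this map. It is smooth, closed and semipositive.

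The Poincaré–Lelong formula [9, Ch. 3] and restriction to $\Gamma$ give
$$
dd^c\log\ell=[\Gamma]+\gamma-\omega_1-\omega_2,\qquad
\gamma|_\Gamma=(m-1)\omega+dd^ch.\tag{3.1}
$$
Here $h=\log(\|\nabla f\|/m)$, evaluated at unit vectors, so that $|h|\le L$. We write $\gamma_p$ for the restriction of $\gamma$ to $\{p\}\times\mathcal C$.

**Lemma 3.1 (Short secants).** *For $p\in\mathcal C$ and $1/m\le r\le1/2$,*
$$
\int_{\mathcal C}\log^+\frac r{\ell(p,\cdot)}\,\big(\gamma_p+r^{-2}\omega\big)\lesssim mr^2+L .
$$

*Proof.* The form $\gamma_p$ is the pullback of the uniform probability measure on the lines through $p$. Parameterize such a line as $p+xv$, where $v$ is a uniformly distributed unit vector orthogonal to $p$. Put $F(x)=f(p+xv)$. Then $F(0)=0$, and $|F(x)|\le e^{m|x|^2/2}$ by (2.1).

On the line we have $\ell=|x|/\sqrt{1+|x|^2}$, so $\ell\le1/2$ implies $|x|\le2\ell$. Jensen's formula for $F(x)/x$ gives, with sums over the nonzero roots of $F$,
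$$
\sum\log^+\frac r\ell\le\sum\log^+\frac{2r}{|x|}\le2mr^2-\log\big(2r|v^T\nabla f(p)|\big).
$$
Since $p^T\nabla f(p)=0$, the variable $|v^T\nabla f(p)|^2/\|\nabla f(p)\|^2$ is uniform on $[0,1]$. Averaging over $v$ and using (2.1), we obtain
$$
I:=\int\log^+\frac r\ell\,\gamma_p\le2mr^2+\log\frac\kappa{2rm}+\frac12\le2mr^2+L .
$$

In unitary affine coordinates $x\in\mathbb C^2$ centered at $p$, we have $\omega=dd^c\frac12\log(1+\|x\|^2)$. On $\mathcal C$, the measure $dd^c\log\|x\|$ is $\gamma_p$ plus a unit mass at $p$. Along $\ell=s$, the differential of the first potential is $s^2$ times that of the second. By Stokes' theorem,
$$\omega(\{\ell<s\})=s^2\big(1+\gamma_p(\{\ell<s\})\big)$$
for almost every $s$. Consequently
$$
\int\log^+\frac r\ell\,\omega=\int_0^r\omega(\{\ell<s\})\frac{ds}s\le r^2\Big(\frac12+I\Big).\qquad∎
$$

### 3.2. An inequality on the eigencurve

**Theorem 3.2 (Sobolev-type inequality).** *Let $u>0$ be smooth on $\mathcal C$, and let $u_1,u_2$ be its pullbacks to $\mathcal C\times\mathcal C$. For $1/m\le r\le1/2$,*
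$$
m\int_{\mathcal C}u\,\omega\ \lesssim\ \frac1{r^4}\int_{\mathcal C\times\mathcal C}\min(u_1,u_2)\,\omega_1\wedge\omega_2+(mr^2+L)\int_{\mathcal C}\eta,
$$
*where $\eta=|dd^cu|+4\,du\wedge d^cu/u$.*

*Proof.* Fix a smooth convex function $\Psi$ that is constant on $(-\infty,-1]$ and satisfies $\Psi(x)=x$ for $x\ge0$. On $\mathcal C\times\mathcal C$ define
$$
G=\Psi\Big(\log\frac\ell r\Big)-\log\frac\ell r,\qquad
\beta=\omega_1+\omega_2+dd^c\,\Psi\Big(\log\frac\ell r\Big).
$$
Then $0\le G\le\log^+(r/\ell)$, the form $\beta$ is smooth and closed, and (3.1) gives
$$
dd^cG=\beta-\gamma-[\Gamma].\tag{3.2}
$$
By the chain rule,
$$
\beta=(1-\Psi')(\omega_1+\omega_2)+\Psi'\gamma+\Psi''\,d\log\ell\wedge d^c\log\ell .
$$
The last two terms vanish unless $\ell\ge r/e$. Both the secant map and $\log\ell$ have derivatives $O(1/\ell)$. Hence
$$
0\le\beta\lesssim r^{-2}(\omega_1+\omega_2).\tag{3.3}
$$

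Let $H=u_1u_2/(u_1+u_2)$. Then $H\le\min(u_1,u_2)$, and $H=u/2$ on $\Gamma$. We test (3.2) against $H(\beta+\gamma)$. Since $\beta+\gamma$ is closed,
$$
\int_\Gamma H(\beta+\gamma)=\int H(\beta^2-\gamma^2)-\int G\,dd^cH\wedge(\beta+\gamma).\tag{3.4}
$$

We estimate the three integrals in turn. By (3.1) and $\beta\ge0$, the left side is at least
$$\frac{m-1}2\int u\,\omega-\frac L2\int|dd^cu|.$$
By (3.3) and $\gamma^2\ge0$, the first integral on the right is at most $Cr^{-4}\int\min(u_1,u_2)\,\omega_1\wedge\omega_2$.

For the last integral, put $\zeta=u_2\,\partial u_1-u_1\,\partial u_2$. Direct differentiation gives
$$
dd^cH=\frac{u_2^2\,dd^cu_1+u_1^2\,dd^cu_2}{(u_1+u_2)^2}-\frac{2}{(u_1+u_2)^3}\,\frac i\pi\,\zeta\wedge\bar\zeta .
$$
The inequality $|b-b'|^2\le2|b|^2+2|b'|^2$ now yields $-dd^cH\le\eta_1+\eta_2$, where $\eta_1,\eta_2$ are the pullbacks of $\eta$. Since $G\ge0$ and $\beta+\gamma\ge0$, symmetry and Fubini's theorem give
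$$
-\int G\,dd^cH\wedge(\beta+\gamma)\le2\Big(\int_{\mathcal C}\eta\Big)\sup_p\int_{\{p\}\times\mathcal C}G\,(\beta+\gamma).
$$
The supremum is $O(mr^2+L)$ by (3.3) and Lemma 3.1. Inserting the three estimates in (3.4) proves the theorem. ∎

### 3.3. The area bound

We apply Theorem 3.2 to a cutoff function that is transported from $\mathbb D$ to $\mathcal C$.

**Lemma 3.3 (Doubling).** *There is an absolute constant $C_0$ such that every block nonlinearization of order $k$ satisfies*
$$
m\,a(D)\le C_0\big(r^{-4}a(2D)^2+k(mr^2+L)\big)
$$
*whenever $\overline{2D}\subset\mathbb D$ and $1/m\le r\le1/2$.*

*Proof.* Discard the components of $S$ on which $\varphi$ is constant. They carry no area. Let $\chi$ be a translated and rescaled copy of a fixed smooth function, with $0\le\chi\le1$, with $\chi=1$ on $D$, and with compact support in $2D$. Put $X=\chi\circ\pi$. By scale invariance, and because $\pi$ has at most $k$ sheets,
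$$
\int_S\big(|dd^cX|+dX\wedge d^cX\big)\lesssim k.\tag{3.5}
$$

We make $X$ constant near each of the finitely many critical points of $\varphi$ in its support. In a coordinate $s$ centered at such a point, replace $X$ by $X(0)+\vartheta(s/\varepsilon)(X-X(0))$. Here $0\le\vartheta\le1$ is smooth, vanishes near $0$, and equals $1$ outside the unit disk. This changes both (3.5) and $\int X^2\varphi^*\omega$ by $O(\varepsilon)$.

With preimages counted with multiplicity, the function
$$
u(p)=\varepsilon+\sum_{\varphi(s)=p}X(s)^2
$$
is now smooth and positive on $\mathcal C$. Away from the critical values, the Cauchy–Schwarz inequality gives $du\wedge d^cu\le4u\,\varphi_*(dX\wedge d^cX)$. We also have $|dd^cu|\le2\varphi_*(|dd^cX|+dX\wedge d^cX)$. Thus $\int\eta\lesssim k$ for small $\varepsilon$.

As $\varepsilon\to0$, we have $a(D)-o(1)\le\int u\,\omega\le a(2D)+o(1)$. Moreover, $u=\varepsilon$ outside a set of area at most $a(2D)$. Hence
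$$\int\min(u_1,u_2)\,\omega_1\wedge\omega_2\le a(2D)^2+o(1).$$
The claim follows from Theorem 3.2. ∎

The right side is quadratic in $a(2D)$, so a bound for small disks propagates to larger ones.

**Theorem 3.4 (Captured area).** *There is an absolute constant $c>0$ such that, if $k(k+L)\le cm^2$, every block nonlinearization of order $k$ satisfies*
$$
a\Big(D\big(t,\tfrac14(1-|t|)\big)\Big)\lesssim\frac{k(k+L)}m\qquad\text{for all }t\in\mathbb D .
$$

*Proof.* Replacing $Z(t)$ by $Z(st)$ and letting $s\uparrow1$ at the end, we may assume that $a(\mathbb D)<\infty$. Put
$$
a_*=\frac{Kk(k+L)}m,\qquad C_1=2\cdot289^2\,C_0,\qquad r^4=\frac{C_1a_*}m ,
$$
where $K$ is a large absolute constant. With $c=1/(16C_1K)$ we have $1/m\le r\le1/2$.

Let $P(\theta)$ be the statement that $a(D(t,\theta(1-|t|)))\le a_*$ for all $t\in\mathbb D$. The measure $a$ is finite and has no atoms, so $P(2^{-j})$ holds for large $j$. It suffices to show that $P(\theta)$ implies $P(2\theta)$ when $\theta\le1/8$.

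Let $D=D(t,2\theta(1-|t|))$. Every $t'\in2D$ satisfies $1-|t'|\ge(1-|t|)/2$. The disk $2D$ is covered by at most $17^2=289$ disks of radius $\theta(1-|t|)/2$ with centers in $2D$. Therefore $P(\theta)$ gives $a(2D)\le289a_*$.

Since $mr^2\le\sqrt{C_1K}\,(k+L)$, Lemma 3.3 yields
$$
m\,a(D)\le\tfrac12ma_*+C_0\big(\sqrt{C_1K}+1\big)k(k+L).
$$
For $K$ large enough, the right side is at most $ma_*$. ∎

**Remark 3.5.** The term $L$ cannot be omitted. Take $B_1=I$, let $-B_2$ be the diagonal matrix of $m$th roots of unity, and let $-B_3$ be the cyclic shift. Then $f=z_1^m-z_2^m-z_3^m$ and $\kappa=3^{m/2-1}$, so $L$ is of order $m$. The branch $g=(1-\lambda^m)^{1/m}$ is analytic in $\mathbb D$, and its graph over $|\lambda|<1/4$ has area bounded below by a positive constant. Theorem 3.4 is attained here up to a constant factor.

## 4. Constructions

Both constructions capture every point of $\mathcal C$. They therefore depend only on the $B$-matrices and work for all $A$-matrices.

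### 4.1. Scalar nonlinearizations

The first construction is a Whitney decomposition, as in [7], carried out separately on each branch.

**Theorem 4.1 (Scalar covering).** *For $1\le k\le m$, all of $\mathcal C$ is captured by $O(m^2L/k)$ block nonlinearizations of order at most $k$. If $k=1$ and the $B_i$ are nonsingular, each of them can be taken of the form (1.2) after a permutation of the indices.*

*Proof.* By taking direct sums, it suffices to treat $k=1$. A unitary change of $z$ makes the $B_i$ nonsingular. We fix one of the six permutations and capture the points to which Lemma 2.2 assigns it.

The projection of $\mathcal C$ to the $\lambda$-plane has $m$ sheets and total ramification at most $m(m-1)$. A connected cover of a disk with $j\ge2$ sheets has ramification at least $j-1\ge j/2$. Over any disk, the components that are not graphs therefore have in total at most twice as many sheets as the ramification over that disk.

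Let $s$ run through the powers of two in $[\delta/4,1]$, and let $\sigma$ run through the points of $\frac s2(\mathbb Z+i\mathbb Z)$ with $|\sigma|\le2$. For $s=1$, select all branches that are analytic in $D(\sigma,s)$. This gives $O(m)$ selections. For $s<1$, select the branches that are analytic in $D(\sigma,s)$ but do not extend to $D(\sigma,8s)$. The disks $D(\sigma,8s)$ have bounded overlap, so the preceding paragraph gives $O(m^2)$ selections for each $s$. There are $O(L)$ values of $s$.

Now let $p$ be as in Lemma 2.2, and let $R\ge\delta$ be the convergence radius of its branch at $\lambda(p)$. Let $s$ be the largest power of two not exceeding $\min(1,R/2)$, and take a grid point $\sigma$ within $s/2$ of $\lambda(p)$. The branch is analytic in $D(\sigma,s)$. If $s<1$, then $R<4s$, so it does not extend to $D(\sigma,8s)$. Hence it was selected, and (1.2) captures $p$. ∎

### 4.2. Nonlinearizations of higher order

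Direct sums gain only a factor $k$. To gain almost $k^2$, we capture everything that lies in a ball of $\mathbb P^2$. Using a linear function as the new variable would in general couple the branches in the ball to branches outside it. We use a difference of high powers instead, a device from Bishop's construction of special analytic polyhedra [3]. The set where this function is small leaves the ball through tubes so thin that they can be placed to miss $\mathcal C$ on a surrounding sphere.

**Theorem 4.2 (Block covering).** *There is an absolute constant $C$ such that, for $CL\log m\le k\le m$, all of $\mathcal C$ is captured by $O\big((m\log m/k)^2\big)$ block nonlinearizations of order at most $k$.*

*Proof.* Let $4/m\le r\le1$. We choose $r$ at the end.

*Centers.* By (2.1) and Cauchy's estimate, $|f|$ reaches $1/\kappa$ within Euclidean distance $1/m$ of every unit vector. After normalization, every point of $\mathbb P^2$ is within chordal distance $1/m$ of a point $p$ with
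$$
|f(p)|\ge1/(e\kappa).\tag{4.1}
$$
By moving the points of an $r/4$-net, we obtain an $r/2$-net of $O(r^{-4})$ centers that satisfy (4.1).

Fix a center $p$ and unitary affine coordinates $x=(\lambda,\mu)$ with origin $p$. Points within chordal distance $r/2$ of $p$ have $\|x\|\le0.6r$. For an integer $q\ge4$ put
$$
\tau(x)=(\lambda^q-\mu^q)/r^q .
$$
Then $|\tau|\le1/2$ at all of these points.

*Avoiding the curve.* For $4r\le R\le5r$, let $T_R=\{\|x\|=R,\ |\tau(x)|\le1\}$, and put $\varepsilon=2^{-q}$. Suppose that $x\in T_R$ and, say, $|\lambda|\ge|\mu|$. Then $|\lambda|\ge2r$ and $|1-(\mu/\lambda)^q|\le\varepsilon$. Thus $\mu/\lambda$ is within $\varepsilon$ of a $q$th root of unity.

It follows that $x/R$ is within $2\varepsilon$ of the unit circle in one of the $q$ lines that form $\{\tau=0\}$. Hence there is a set $E$ of $O(q/\varepsilon)$ unit vectors, independent of $R$, such that $T_R$ lies within $15\varepsilon$ of $RE$.

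The Euclidean area of $\mathcal C$ in $\|x\|\le7$ is $O(m)$. By Lelong's inequality [9, Ch. 3], a ball of radius $s$ centered on $\mathcal C$ contains an area of at least $\pi s^2$. A maximal $\varepsilon$-separated subset of $\mathcal C\cap\{\|x\|\le6\}$ therefore has $O(m/\varepsilon^2)$ points. So the $15\varepsilon$-neighborhood of $\mathcal C$ has volume $O(m\varepsilon^2)$ in $\|x\|\le5$.

Choose $Q\in U(2)$ uniformly, and independently choose $R\in[4r,5r]$ with density proportional to $R^3$. For each $v\in E$, the point $RQv$ is uniform in a shell of volume at least $cr^4$. Hence
$$
\Pr(QT_R\cap\mathcal C\ne\emptyset)\lesssim\frac q\varepsilon\cdot\frac{m\varepsilon^2}{r^4}\le q\,2^{-q}m^5 .
$$
For a suitable $q=O(\log m)$, this probability is less than one. After rotating the coordinates, we may therefore assume that $T_R\cap\mathcal C=\emptyset$.

*The nonlinearization.* Let
$$U=\{x\in\mathcal C:\ \|x\|<R,\ |\tau(x)|<1\}.$$
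If $U$ is empty, discard the center. Otherwise $\tau:U\to\mathbb D$ is proper, because $T_R$ misses $\mathcal C$. By Lemma 2.1(b) it defines a block nonlinearization, which captures all points of $\mathcal C$ within distance $r/2$ of $p$.

Its order is the number of zeros of $\tau$ in $U$, counted with multiplicity. This equals the total number of zeros of $f(1,x)$ in $\|x\|<R$ on the $q$ lines. We have $|f(1,x)|\le e^{m\|x\|^2/2}$. By (4.1) and Jensen's formula at radius $eR$, each line contributes at most $me^2R^2/2+\log(e\kappa)$ zeros. The order is therefore at most
$$C_2(mr^2+L)\log m$$
for an absolute constant $C_2\ge1$.

Finally, take $r^2=k/(2C_2m\log m)$. If $32C_2L\log m\le k\le m$, then $4/m\le r\le1$ and the order is at most $k$. The number of centers is $O(r^{-4})=O\big((m\log m/k)^2\big)$. ∎

Since $\mathcal C$ has area $m$, Theorem 4.2 shows that the term $k^2$ in Theorem 3.4 is optimal up to a factor $O(\log^2m)$, for every curve and every $k$ to which both theorems apply.

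## 5. Random problems

We call a matrix *Gaussian* if its entries are independent standard complex normal variables. We call a pencil Gaussian if its three coefficients are independent Gaussian matrices. The distribution of such a pencil is invariant under unitary changes of $z$.

### 5.1. Conditioning of the eigencurve

We use two standard facts. First, by Gram–Schmidt, the squared modulus of the determinant of an $n\times n$ Gaussian matrix is a product $\xi_1\cdots\xi_n$ of independent gamma variables with shapes $1,\dots,n$. For fixed $s>0$ and $j>s$, we have $\mathbb E\,\xi_j^{-s}=j^{-s}(1+O(1/j))$. Thus, for $n\ge3$,
$$
\mathbb E(\xi_1\cdots\xi_n)^{-1/2}\le n^C(n!)^{-1/2},\qquad
\mathbb E(\xi_3\cdots\xi_n)^{-5/2}\le n^C(n!)^{-5/2}.\tag{5.1}
$$

Second, for a form $P$ of degree $n$ on $\mathbb C^3$, the maximum of $|P|^2$ on the unit sphere is at most $\binom{n+2}2$ times its mean. A Gaussian pencil of size $n\ge3$ has $\mathbb E|\det A(z)|^2=n!$ at unit vectors. Markov's inequality gives
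$$
\Pr\Big(\max_{\|z\|=1}|\det A(z)|>n^2\sqrt{n!}\Big)\le\frac1{2n}.\tag{5.2}
$$

**Lemma 5.1 (Conditioning).** *If $B$ is a Gaussian pencil, then $\kappa\le m^C$ with probability at least $1-1/m$.*

*Proof.* In this proof $f$ is not rescaled. At $z=(1,0,0)$,
$$
\nabla f=\big(m\det B_1,\ \operatorname{tr}(\operatorname{adj}(B_1)B_2),\ \operatorname{tr}(\operatorname{adj}(B_1)B_3)\big).
$$
Given $B_1$, the last two entries are independent centered complex normal variables with variance $\|\operatorname{adj}B_1\|_F^2$.

Let $V^2$ be the Gram determinant of the first $m-2$ columns of $B_1$. It is distributed as $\xi_3\cdots\xi_m$. The components of the last two columns orthogonal to the first $m-2$ form a $2\times2$ Gaussian matrix $W$, independent of $V$. We have $|\det B_1|=V|\det W|$, and the Cauchy–Binet formula gives $\|\operatorname{adj}B_1\|_F\ge V\|W\|_F$. Hence
$$
\Pr(\|\nabla f(z)\|\le x)\le\mathbb E\Big[\frac x{V|\det W|}\cdot\frac{x^4}{V^4\|W\|_F^4}\Big].
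$$

The factor that depends on $W$ has finite expectation. Indeed, $W/\|W\|_F$ is independent of $\|W\|_F$, we have $\mathbb E|\det W|^{-1}<\infty$, and $\mathbb E\|W\|_F^{-6}<\infty$ in real dimension eight. By (5.1) and unitary invariance,
$$
\Pr\big(\|\nabla f(z)\|\le2\varepsilon\sqrt{m!}\big)\le m^C\varepsilon^5
$$
for each unit vector $z$.

Outside the event in (5.2), Cauchy's estimates show that $\|\nabla f\|/\sqrt{m!}$ is $O(m^3)$ on $\mathbb P^2$ and has Lipschitz constant $O(m^4)$. Take a $c\varepsilon m^{-4}$-net, which has $O(m^{16}\varepsilon^{-4})$ points. A union bound gives $\|\nabla f\|\ge\varepsilon\sqrt{m!}$ everywhere, except on a further event of probability $O(m^{C+16}\varepsilon)$. Choose $\varepsilon$ to be a negative power of $m$ that makes this probability at most $1/(2m)$. ∎

### 5.2. From area to eigenvalues

A transformation that depends on the $A$-matrices might capture more eigenvalues than its area suggests. We now bound this effect. For unit vectors $z$, put
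$$
\alpha(z)=\log\frac{|\det A(z)|}{\max_{\|w\|=1}|\det A(w)|}\le0 .
$$
The next two lemmas are deterministic and assume that
$$
\int_{\mathcal C}e^{-\alpha}\,\omega\le e^\Lambda,\qquad\Lambda\ge L+\log n.\tag{5.3}
$$
Finiteness of the integral implies that the zeros of $\det A$ on $\mathcal C$ are simple. There are then exactly $nm$ eigenvalues, and $dd^c\alpha+n\omega$ is their counting measure on $\mathcal C$.

We use the following consequence of Cartan's minimum modulus theorem [11, Ch. I, Theorem 11] and Jensen's formula. Suppose that $F$ is analytic on $|x-x_0|\le2eR$, that $F(x_0)\ne0$, and that $|F|\le e^b|F(x_0)|$ there. Then $F$ has at most $b$ zeros in $D(x_0,R)$. Moreover, $|F|\ge e^{-Cb}|F(x_0)|$ on some circle about $x_0$ with radius between $R/2$ and $R$.

**Lemma 5.2 (Sublevel sets).** *Under (5.3), there is a positive $\Lambda'\lesssim\Lambda$ such that every component of $\{p\in\mathcal C:\alpha(p)<-\Lambda'\}$ contains $O(\Lambda)$ eigenvalues.*

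*Proof.* Let $p\in\mathcal C$. Restrict the chart $z(x)=p+(0,x,y(x))$ from Lemma 2.2 to $|x|<\delta':=\delta/n$, and let
$$F(x)=\frac{\det A(z(x))}{\max_{\|w\|=1}|\det A(w)|}.$$
On this chart $\|z(x)\|=1+O(1/n)$, so $\log|F|=\alpha+O(1)$.

Since $|p_1|^2\ge1/6$, the form $\omega$ is at least a constant times Lebesgue measure in $x$. By (5.3), some $x_0$ with $|x_0|\le\delta'/20$ satisfies $\log|F(x_0)|\ge-C\Lambda$.

Apply the statement above with $R=\delta'/6$ and $b=O(\Lambda)$. It gives a circle that surrounds $x=0$, encloses $O(\Lambda)$ eigenvalues, and on which $\alpha\ge-\Lambda'$. Here $\Lambda'=O(\Lambda)$ does not depend on $p$. A component of $\{\alpha<-\Lambda'\}$ that contains $p$ lies inside this circle. ∎

**Lemma 5.3 (Eigenvalue count).** *Assume (5.3). Consider any block nonlinearization of order $k$ and any disk $D$ with $8D\subset\mathbb D$. The number of eigenvalues that are nodes at some $t\in D$ is $O(n\,a(8D)+k\Lambda)$.*

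*Proof.* Let $s$ be the radius of $D$. By Fubini's theorem there is a point $t_0\in D$ with
$$
\int\log^+\frac{4s}{|t-t_0|}\,da(t)\lesssim a(8D).\tag{5.4}
$$
Let $Y$ be the union of the components of $\{\alpha<-\Lambda'\}$ that contain a node at $t_0$. There are at most $k$ of them, so $Y$ contains $O(k\Lambda)$ eigenvalues.

Define $\tilde\alpha=-\Lambda'$ on $Y$ and $\tilde\alpha=\alpha$ elsewhere. Since $\alpha=-\Lambda'$ on $\partial Y$ and $\tilde\alpha\ge\alpha$, the gluing lemma for subharmonic functions shows that $dd^c\tilde\alpha+n\omega$ is a positive measure. It has a unit atom at each eigenvalue outside $Y$.

Discard the components of $S$ on which $\varphi$ is constant. Their images are nodes at $t_0$, so any eigenvalues among them lie in $Y$. On the remaining components put
$$J(t)=\sum_{\pi(w)=t}\tilde\alpha(\varphi(w)),$$
with multiplicities. Then $J\le0$ and $J(t_0)\ge-k\Lambda'$.

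Suppose that $N$ eigenvalues outside $Y$ are nodes at points of $D$. The positive measure $dd^cJ+na$ then has mass at least $N$ in $D\subset D(t_0,2s)$. Jensen's formula on $D(t_0,4s)$ gives
$$
N\log2\le k\Lambda'+n\int\log^+\frac{4s}{|t-t_0|}\,da(t).
$$
Together with (5.4), this proves the lemma. ∎

### 5.3. The number of shifts

**Theorem 5.4 (Number of nonlinearizations).** *Let $n\ge m\ge3$, and let the six matrices in (1.1) be independent and Gaussian. With probability at least $1-2/m$, there are $nm$ distinct eigenvalues, and the following statements hold simultaneously for all $1\le k\le m$ and $0<\rho<1$.*

(a) *Every block nonlinearization of order at most $k$, which may depend on all six matrices, captures at radius $\rho$ at most a fraction*
$$
\frac{C\,k(k+\log m)}{(1-\rho)\,m^2}
$$
*of the eigenvalues. In particular, capturing half of the eigenvalues at radius $1/2$ takes at least*
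$$
\frac{c\,m^2}{k(k+\log m)}
$$
*such nonlinearizations.*

(b) *All eigenvalues are captured at radius $1/2$ by at most $Cm^2(\log m)/k$ block nonlinearizations of order at most $k$. For $k=1$, these can be taken of the form (1.2) after permutations of the indices.*

(c) *If $k\ge C\log^2m$, the number in (b) can be replaced by $C(m\log m/k)^2$.*

*Proof.* By Lemma 5.1, with probability at least $1-1/m$ we have $L\lesssim\log m$, and the $B_i$ are nonsingular. Fix such a pencil $B$. Statements (b) and (c) are Theorems 4.1 and 4.2.

By (5.1),
$$
\mathbb E\int_{\mathcal C}\frac{\sqrt{n!}}{|\det A|}\,\omega\le mn^C .
$$
Markov's inequality and (5.2) show that (5.3) holds with $\Lambda\lesssim\log n$, with probability at least $1-1/n$. In particular, there are $nm$ distinct eigenvalues. This event does not depend on any choice of nonlinearization.

It remains to prove (a) on this event. If $k(k+L)>cm^2$, with $c$ from Theorem 3.4, the bound is trivial. Otherwise, cover $\{|t|\le\rho\}$ by $O(1/(1-\rho))$ disks of the form $D(t,(1-|t|)/32)$. By Theorem 3.4 and Lemma 5.3, each disk accounts for
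$$
O\Big(\frac{nk(k+\log m)}m+k\log n\Big)
$$
eigenvalues. Since $n\ge m\ge3$, we have $\log n\le(n/m)\log m$, so the first term dominates. Summing over the disks and dividing by $nm$ gives (a). ∎

The number of Taylor terms needed per digit at radius $\rho$ is of order $1/(1-\rho)$ as $\rho\to1$. The bound in (a) grows at the same rate, so moving closer to the boundary of the disk does not improve the bound per Taylor term.

## 6. Conclusions and outlook

For complex Gaussian problems with $n\ge m$, the scalar nonlinearization and the operator determinants are the two ends of one trade-off. Up to logarithmic factors, NEPs of size $kn$ require $(m/k)^2$ shifts, so their total size is $nm^2/k$. Scalar changes of variable can improve on the nonlinearization of Ringh and Jarlebring only by logarithmic factors. Matrix-valued ones can improve on it by a power of $m$.

These results count analytic transformations in the sense of Definition 1.1. They do not bound the cost of methods that recompute $g$ at every step, such as Newton's method. Theorem 4.2 is an existence result, and we have not analyzed the numerical stability of its construction.

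The upper and lower bounds in Theorem 5.4 differ by a factor $O(\log^2m)$ when $k\le\log m$ or $k\ge C\log^2m$, and by $O(\log^3m)$ in between. We do not know which of these logarithms are necessary.

## References

1. M. Ancona and D. Gayet, *Metric and spectral aspects of random complex divisors*, arXiv:2311.09679.
2. F. V. Atkinson, *Multiparameter Eigenvalue Problems*, Academic Press, 1972.
3. E. Bishop, *Mappings of partially analytic spaces*, Amer. J. Math. 83 (1961), 209–242.
4. S. S. Chern, H. I. Levine and L. Nirenberg, *Intrinsic norms on a complex manifold*, in Global Analysis, Univ. Tokyo Press, 1969, 119–139.
5. O. Debarre and M. J. Klassen, *Points of low degree on smooth plane curves*, J. Reine Angew. Math. 446 (1994), 81–87.
6. O. Forster, *Lectures on Riemann Surfaces*, Springer, 1981.
7. O. Friedland and Y. Yomdin, *Doubling coverings of algebraic hypersurfaces*, arXiv:1512.02903.
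8. N. Garcia-Fritz and H. Pasten, *Algebroid maps and hyperbolicity of symmetric powers*, arXiv:2406.00835.
9. P. Griffiths and J. Harris, *Principles of Algebraic Geometry*, Wiley, 1978.
10. E. Jarlebring, W. Michiels and K. Meerbergen, *A linear eigenvalue algorithm for the nonlinear eigenvalue problem*, Numer. Math. 122 (2012), 169–195.
11. B. Ya. Levin, *Distribution of Zeros of Entire Functions*, Amer. Math. Soc., 1964.
12. J.-P. Mohsen, *Construction of negatively curved complete intersections*, Duke Math. J. 171 (2022).
13. E. Ringh and E. Jarlebring, *Nonlinearizing two-parameter eigenvalue problems*, arXiv:1907.00913.
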